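# Maximum Likelihood Extensions of Kemeny's Rule That Respect Necessary Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Conitzer extend voting rules from linear orders to partial orders by maximum likelihood estimation, using noise models that treat each pair of alternatives separately. We ask whether such an extension can always select the *necessary winner*, the outcome that wins however the votes are completed, when there is one. For Borda it can. For Kemeny it cannot, and we determine how much dependence the model needs. Call a model *$d$-wise* if its log-likelihood is a sum of terms that each involve at most $d$ of the $m$ alternatives. With no bound on the number of voters, we show that if $d\ge2$ and $m\ge 10d^2+2$, then every $d$-wise maximum likelihood extension of Kemeny misses the necessary winner on some profile. It even returns a ranking that agrees with the necessary winner on at most $5d^2m$ pairs. We then construct an $O(\sqrt m)$-wise model that never misses it, so the least sufficient $d$ is $\Theta(\sqrt m)$. Finally, $d=O(\sqrt m\log m)$ suffices for every rule on linear orders that comes from a weakly neutral pairwise-independent model.

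## 1 Introduction

A voter who submits a partial order may have a complete ranking in mind and simply not have reported all of it. Sometimes the unreported comparisons do not matter, because the same outcome wins however they are filled in. This outcome is the *necessary winner*, a notion due to Konczak and Lang [6]. The complexity of recognizing it has been studied in detail [10; 13]. If partial orders are read as incomplete reports, then an extension of a voting rule to partial orders ought to return the necessary winner whenever one exists.

Xia and Conitzer [14] gave a general method for extending rules. They assume that, given the correct outcome, each pair of alternatives is independently ordered one way, ordered the other way, or left incomparable. They then take the maximum likelihood estimator (MLE). This yields extensions of Borda, Kemeny, and many other rules. Related rules for incomplete preferences have since been characterized axiomatically by Terzopoulou and Endriss [12]. To our knowledge, it has not been determined whether these MLEs agree with necessary winners.

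Agreement is easy to obtain if the likelihood may depend on the vote in an arbitrary way: score each vote by averaging over its completions. The appeal of the models in [14] is that they factor into very small pieces. We therefore allow factors involving up to $d$ alternatives, and ask how large $d$ must be.

Of the three outcome spaces considered in [14], two cause no difficulty. For choosing one alternative or $k$ alternatives by Borda score, $d=2$ is enough (Proposition 1). For choosing a ranking by Kemeny's rule, the extension in [14] already fails with six alternatives (Proposition 2). Our main result is that, with $m$ alternatives and an unrestricted number of voters, Kemeny's rule requires $d=\Theta(\sqrt m)$ (Theorems 1 and 2). The lower bound holds for every rule that sees only how the votes restrict to sets of $d$ alternatives, whether or not it is an MLE. We also show that no rule arising from a weakly neutral pairwise-independent model needs more than $d=O(\sqrt m\log m)$ (Theorem 3).

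The closest earlier lower bounds are those of Halpern, Hossain, and Tucker-Foltz [4], whose notion of indistinguishable profiles we use. They show that for *linear* orders, the distributions of the restrictions to $m-1$ alternatives do not determine the plurality or STV winner. In their setting, pairs determine the Kemeny winner. Our obstruction has a different source: transitivity constrains the comparisons that a voter has left out. The simplest example of this is the "standard example" of Dushnik and Miller [3]. Brightwell and Keller [1] show that there are partial orders in which any two completions agree on almost all incomparable pairs.

Our lower bound combines standard examples with the polynomial method [8; 9]. The use of quadratically spaced nodes follows Špalek's dual polynomial for OR [11], which builds on ideas of Buhrman and Szegedy. For the upper bound, we design a random completion with many ties, and show that the freedom to break these ties absorbs the error of a polynomial approximation.

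## 2 Preliminaries

Let $\mathcal X$ be a set of $m\ge2$ alternatives and $O$ a finite set of outcomes. A *vote* is a strict partial order $W$ on $\mathcal X$. Its restriction to $S\subseteq\mathcal X$ is $W|_S$. Linear orders are also called *rankings*. A *profile* is a finite list of votes. We write $P+P'$ for concatenation and $NP$ for $N$ copies of $P$. A *rule* maps profiles to nonempty sets of outcomes. A rule on partial orders *extends* a rule on linear orders if the two agree on all profiles of linear orders.

Let $\chi_W(u,v)$ be $1$ if $u\succ_W v$, $-1$ if $v\succ_W u$, and $0$ otherwise. The *margins* of a profile are $D_P=\sum_{W\in P}\chi_W$. For disjoint sets $A,B$, let $D_P(A,B)=\sum_{a\in A,b\in B}D_P(a,b)$. For an antisymmetric function $x$ on pairs and a ranking $\sigma$, let $\langle x,\sigma\rangle=\sum_{u\succ_\sigma v}x(u,v)$. Then
$$\langle x,\sigma\rangle-\langle x,\tau\rangle=2\sum_{u\succ_\sigma v,\ v\succ_\tau u}x(u,v).\tag{1}$$

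We consider two rules on linear orders.

• *$k$-Borda* selects the sets of $k$ alternatives with the largest total score, where the score of $u$ is $b_P(u)=\sum_vD_P(u,v)$. The case $k=1$ is Borda.

• *Kemeny* selects the rankings $\sigma$ that maximize $\langle D_P,\sigma\rangle$.

Both definitions make sense for partial orders, and we call the resulting rules the *margin extensions*. The margin extensions of Borda and Kemeny appear in Propositions 1 and 2 of [14]. That of $k$-Borda is the MLE of the model $\pi_k$ of [14] with $p_1=p_2=1/3$, $\bar p=2/7$, and $p=4/7$.

We will use McGarvey's construction [7]. Let $R$ order $\mathcal X\setminus\{u,v\}$. Adding the two votes $u\succ v\succ R$ and $\mathrm{rev}(R)\succ u\succ v$ raises the margin of $u$ over $v$ by $2$ and affects no other pair. Hence any even margins can be changed to any other even margins by adding linear orders.

A *completion* of $W$ is a linear order containing $W$. A completion of a profile replaces each vote by one of its completions.

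**Definition 1** *Let $r$ be a rule on linear orders. An outcome $o$ is the* necessary winner *of $P$ if $r(P')=\{o\}$ for every completion $P'$ of $P$. An extension of $r$* respects necessary winners *if it returns $\{o\}$ whenever $o$ is the necessary winner.*

### Models with Bounded Dependence

**Definition 2** *A real function of a vote $W$ is* $d$-wise *if it is a sum of functions, each depending only on $W|_S$ for some $S$ with $|S|\le d$. A* $d$-wise scoring rule *selects the outcomes that maximize $s(P,o)=\sum_{W\in P}s(W,o)$, where each $s(\cdot,o)$ is $d$-wise. A* $d$-wise model *assigns to each outcome $o$ a strictly positive distribution $\mu(\cdot\mid o)$ on partial orders whose logarithm is $d$-wise.*

Votes are drawn independently given the outcome, so the MLE of a $d$-wise model is a $d$-wise scoring rule. The pairwise-independent models of [14] also give probability to intransitive votes, but on partial orders their MLEs are $2$-wise scoring rules. Our lower bound therefore covers them.

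As in [14], $s$ is *weakly neutral* if for all $o,o'$ there is a permutation $M$ of $\mathcal X$ with $s(W,o)=s(M(W),o')$ for all $W$. In that case $\sum_We^{s(W,o)}$ does not depend on $o$. So the scoring rule is the MLE of the $d$-wise model
$$\mu(W\mid o)\propto e^{s(W,o)}.\tag{2}$$

Following [4], two profiles are *$d$-indistinguishable* if, for every $S$ with $|S|\le d$, their restrictions to $S$ are equal as multisets. A $d$-wise scoring rule assigns the same scores on such profiles.

## 3 Pairwise Models and Necessary Winners

We begin with the outcome spaces for which pairs are enough.

**Proposition 1** *For every $k$, the margin extension of $k$-Borda respects necessary winners.*

**Proof:** We first show that for any vote $W$ and any $u\ne v$, some completion $V$ satisfies $b_V(u)-b_V(v)\le b_W(u)-b_W(v)$.

If $u\not\succ_Wv$, the sets $\{w:w\succeq_Wv\}$ and $\{w:u\succeq_Ww\}$ are disjoint. Complete $W$ with the first set at the top and the second at the bottom. Then $b_V(v)\ge b_W(v)$ and $b_V(u)\le b_W(u)$.

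If $u\succ_Wv$, let $I=\{w:u\succeq_Ww\succeq_Wv\}$. Complete $W$ by listing the alternatives outside $I$ that are above $v$, then $I$, then the rest. For $w\in I$, the quantity $\chi(u,w)-\chi(v,w)$ is the same in $V$ and $W$. For $w\notin I$, it is zero in $V$ and nonnegative in $W$. Summing over $w$ gives the inequality.

Now let $S$ be the necessary winner of $P$, and let $u\in S$ and $v\notin S$. Completing every vote as above gives a profile $P'$ with $b_P(u)-b_P(v)\ge b_{P'}(u)-b_{P'}(v)>0$. So $S$ is the unique winner on $P$. □

**Proposition 2** *The margin extension of Kemeny respects necessary winners when $m\le5$, but not when $m=6$.*

**Proof:** Every partial order on at most five elements is the intersection of two linear orders [5]. So for $m\le5$, every profile $P$ has completions $P',P''$ with $D_P=(D_{P'}+D_{P''})/2$. A ranking that is the unique winner on both is the unique winner on $P$.

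For $m=6$, let $A=\{a_1,a_2,a_3\}$ and $B=\{b_1,b_2,b_3\}$. Let $W$ consist of the comparisons $a_i\succ b_j$ for $i\ne j$. A completion of $W$ has $b_i\succ a_i$ for at most one $i$, since two such indices would give the cycle $b_i\succ a_i\succ b_j\succ a_j\succ b_i$.

Take four copies of $W$, and add linear orders so that the only positive margins are
$$a_1\xrightarrow{80}a_2\xrightarrow{80}a_3\xrightarrow{40}b_1\xrightarrow{80}b_2\xrightarrow{80}b_3\xrightarrow{42}a_1 .$$
The ranking $\tau=b_1b_2b_3a_1a_2a_3$ violates weight $40$, the ranking $\sigma=a_1a_2a_3b_1b_2b_3$ violates weight $42$, and every other ranking violates at least $80$. So the extension returns $\{\tau\}$.

In any completion $P'$, we have $D_{P'}(A,B)\ge40-42+4>0$, so $\sigma$ beats $\tau$. Completion changes at most nine margins, each by at most $4$. Since $36<80-42$, the ranking $\sigma$ also beats every other ranking. Hence $\sigma$ is the necessary winner. □

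## 4 A Lower Bound for Extensions of Kemeny

We now show that no model with small factors repairs this failure. In this section, let $d\ge2$, $\kappa=5d^2+1$, and $m\ge2\kappa$. Partition $\mathcal X$ into $\lfloor m/\kappa\rfloor\ge 2$ *blocks*, each of size between $\kappa$ and $2\kappa-1$, and fix an order within each block. A *block ranking* lists the blocks one after another, each in its fixed order.

**Theorem 1** *Let $d\ge2$ and $m\ge10d^2+2$.*

*(a) There are mutually $d$-indistinguishable profiles $P_\sigma$, one for each block ranking $\sigma$, such that $\sigma$ is the necessary Kemeny winner of $P_\sigma$.*

*(b) For every $d$-wise scoring rule that extends Kemeny, there is a profile with a necessary winner $\sigma$ on which the rule returns a single ranking $\tau\neq\sigma$. These rankings list the blocks in opposite orders, and agree on at most $5d^2m$ pairs.*

The main step is to hide the comparison between two blocks.

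**Lemma 1** *For any two blocks $A,B$, there are $d$-indistinguishable profiles $G^+,G^-$ with the following properties. Every completion $P'$ of $G^+$ has $D_{P'}(A,B)\ge1$, and every completion $P'$ of $G^-$ has $D_{P'}(A,B)\le-1$. In both cases, $D_{P'}(A',B')=0$ for every other pair of distinct blocks $\{A',B'\}$.*

**Proof:** Choose distinct $a_1,\dots,a_\kappa\in A$ and $b_1,\dots,b_\kappa\in B$, and fix a reference ranking of $\mathcal X$. For $T\subseteq\{1,\dots,\kappa\}$, let $Y_T=\{a_i,b_i:i\in T\}$. We define votes $W_T^+$ and $W_T^-$. Both rank $\mathcal X\setminus Y_T$ in the reference order, above all of $Y_T$. Within $Y_T$, the only comparisons are
$$a_i\succ b_j\ \text{ in }W_T^+,\qquad b_j\succ a_i\ \text{ in }W_T^-\qquad(i,j\in T,\ i\ne j).$$
Note that $W_T^+=W_T^-$ when $|T|\le1$.

For a completion $V$ of either vote, call $\sum_{i\in T}\chi_V(a_i,b_i)$ its *hidden margin*. Let $t=|T|$. By the cycle argument in Proposition 2, the hidden margin lies in $[t-2,t]$ for $W_T^+$, and in $[-t,2-t]$ for $W_T^-$.

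Let $t_j=1+5j^2$ and $\gamma_j=\binom{2d}{d+j}$. For each $j=1,\dots,d$, the profile $G^+$ contains $N\gamma_j/t_j$ votes, divided equally among the sets $T$ of size $t_j$. These votes are $W_T^+$ if $j$ is odd, and $W_T^-$ if $j$ is even. Here $N$ is a positive integer that makes all multiplicities integral. The profile $G^-$ is obtained by exchanging the superscripts.

*Indistinguishability.* Fix $S$ with $|S|\le d$ and a partial order $U$ on $S$. For a uniformly random $T$ of size $t$, let
$$p(t)=\Pr(W_T^+|_S=U)-\Pr(W_T^-|_S=U).$$
Both restrictions depend only on $T\cap I$, where $I=\{i:a_i\in S\text{ or }b_i\in S\}$ has size at most $d$. For $J\subseteq I$, in falling factorial notation,
$$\Pr(T\cap I=J)=(t)_{|J|}\,(\kappa-t)_{|I|-|J|}\,/\,(\kappa)_{|I|}.$$
So $p$ is a polynomial of degree at most $d$, and $p(0)=p(1)=0$. Write $p(t)=t\,g(t)$, so that $g(1)=0$. The polynomial $j\mapsto g(1+5j^2)$ has degree less than $2d$, so its $2d$-th finite difference vanishes:
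$$0=\sum_{j=-d}^d(-1)^j\gamma_j\,g(t_j)=2\sum_{j=1}^d(-1)^j\frac{\gamma_j}{t_j}\,p(t_j).$$
This says that $U$ occurs equally often among the restrictions of $G^+$ and of $G^-$.

*Hidden margins.* The identity $\sum_{j=-d}^d(-1)^j\gamma_j=0$ gives $\sum_{j=1}^d(-1)^{j+1}\gamma_j=\gamma_0/2$. Also $\gamma_j\le\gamma_0$, and the reciprocals of the odd squares sum to $\pi^2/8$. So, with $j$ ranging over $1,\dots,d$, the total hidden margin in any completion of $G^+$ is at least
$$N\Big(\sum_{j\text{ odd}}\gamma_j\Big(1-\frac2{t_j}\Big)-\sum_{j\text{ even}}\gamma_j\Big)\ge N\gamma_0\Big(\frac12-\frac25\cdot\frac{\pi^2}8\Big)>0 .$$
By symmetry, it is negative in any completion of $G^-$.

*Removing the visible margins.* Since $d\ge2$, the two profiles have the same margins. Double both profiles, and add the same linear orders to both so that all margins become zero. They remain $d$-indistinguishable. The margins of a completion now come only from pairs that were incomparable. Apart from the pairs $\{a_i,b_i\}$, every such pair lies inside $A$ or inside $B$. So $D_{P'}(A,B)$ is the total hidden margin, which is an integer of the required sign, and the margins between other pairs of blocks vanish. □

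**Proof of Theorem 1:** We first construct a profile $F$ of linear orders whose Kemeny winners are exactly the block rankings. For each block, with fixed order $c_1\succ\dots\succ c_q$, take the arcs of the path $c_1\to\dots\to c_q$. In addition, for each $z$ outside that block, take the arcs of the cycle $c_1\to\dots\to c_q\to z\to c_1$. Let $F$ contain one McGarvey pair for each arc, counted with multiplicity.

The Kemeny winners of $F$ are the rankings that violate the fewest arcs. Every ranking violates at least one arc of each cycle. A ranking violates no arc of any path and exactly one arc of each cycle if and only if it is a block ranking. So $F$ is as required.

(a) For a block ranking $\sigma$, form $G_\sigma$ as follows. For each unordered pair of blocks, take $m^2$ copies of the profile from Lemma 1 that favors the block ranked higher in $\sigma$. The profiles $G_\sigma$ are mutually $d$-indistinguishable. Every completion $G'$ of $G_\sigma$ satisfies
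$$D_{G'}(A,B)\ge m^2\quad\text{whenever block }A\text{ precedes block }B\text{ in }\sigma.\tag{3}$$
By (1), $\sigma$ has a strictly higher score on $G'$ than every other block ranking.

Let $P_\sigma=G_\sigma+NF$. There are finitely many choices of $\sigma$ and $G'$. So for all large $N$, every Kemeny winner of every completion of $P_\sigma$ is a block ranking. All block rankings tie on $F$, so $\sigma$ is the necessary winner.

(b) Let $r$ be the given rule. Since $r$ extends Kemeny, $r(F)$ is the set of block rankings. Scores are additive, so for large $N$ the set $r(P_\sigma)$ contains only block rankings. This set does not depend on $\sigma$. We also take $N$ large enough that the Kemeny winners of all completions remain block rankings after any one linear order is added.

Choose $\tau$ in this common set, and let $\sigma$ list the blocks in the opposite order. Consider the profile $P_\sigma+(\tau)$. The ranking $\tau$ maximizes the score of $r$ on $P_\sigma$, and uniquely maximizes it on the one-vote profile $(\tau)$. So $r$ returns $\{\tau\}$. The extra vote changes each margin in (3) by $|A||B|<m^2$, so $\sigma$ is still the necessary winner.

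Finally, $\sigma$ and $\tau$ agree only on pairs inside a block. There are at most $m(2\kappa-2)/2=5d^2m$ such pairs. □

In particular, if $d=o(\sqrt m)$, then every $d$-wise MLE that extends Kemeny reverses, on some profile, a $1-o(1)$ fraction of the comparisons in the necessary winner.

## 5 Models That Respect Necessary Winners

The margin extension gives each incomparable pair the value $0$. We replace this by a value that depends on the rest of the vote. Let ${\downarrow}u=\{w:u\succeq_Ww\}$. The *type* of an incomparable pair $(u,v)$ is
$$(a,b)=\big(|{\downarrow}u\setminus{\downarrow}v|,\ |{\downarrow}v\setminus{\downarrow}u|\big)\in\{1,\dots,m\}^2.$$

**Definition 3** *Let $f$ be a real polynomial with $f(a,b)=-f(b,a)$. The* imputed margin *$x^f_W(u,v)$ is $f(a,b)$ if $(u,v)$ is an incomparable pair of type $(a,b)$, and is $\chi_W(u,v)$ otherwise.*

Each of $a$ and $b$ is a sum over $w$ of indicators that depend only on $W|_{\{u,v,w\}}$. Expanding the monomials of $f$ shows that $x_W^f(u,v)$ is a $(\deg f+2)$-wise function of $W$, where $\deg f$ is the total degree. Moreover, $x^f_W$ is antisymmetric, commutes with relabeling the alternatives, and equals $\chi_W$ when $W$ is linear.

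We choose $f$ to imitate a random completion. Give the alternatives independent positive integer weights $\xi_w$ with generating function $\mathbb E\,t^\xi=1-\sqrt{1-t}$. Explicitly, for $j\ge1$,
$$\Pr(\xi=j)=\frac{\binom{2j}j}{(2j-1)4^j}\ge\frac1{4j^{3/2}},\qquad\Pr(\xi>j)=\frac{\binom{2j}j}{4^j}\le\frac1{\sqrt j}.$$
Define the *height* of $u$ to be $h(u)=\sum_{w\in{\downarrow}u}\xi_w$. If $u\succ_Wv$, then $h(u)>h(v)$. So sorting by decreasing height gives a completion of $W$, however ties are broken.

For a pair of type $(a,b)$, the difference $h(u)-h(v)$ is distributed as $S_a-S'_b$, where $S_a$ and $S'_b$ are independent sums of $a$ and $b$ weights. Let
$$y(a,b)=\mathbb E\,\mathrm{sign}(S_a-S_b'),\qquad\theta(a,b)=\Pr(S_a=S_b').$$
The heavy tail of the weights keeps ties polynomially likely, even when $a$ and $b$ are very different.

**Lemma 2** *For all integers $a,b\ge1$, we have $\theta(a,b)\ge2^{-12}(ab)^{-5}$.*

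**Proof:** Let $\delta=a+b$, and set aside one summand from each sum. With probability at least $1/2$, the other $\delta-2$ summands are all at most $4\delta^2$. In that case the two partial sums differ by some $\Delta$ with $0\le\Delta<4\delta^3$. A tie occurs if the remaining summand on the larger side is $1$ and the other is $1+\Delta$. This has conditional probability at least $\frac12\cdot\frac14(4\delta^3)^{-3/2}$. Hence $\theta(a,b)\ge\delta^{-5}/128$, and $\delta\le2ab$. □

The next lemma approximates $y$ to within the probability of a tie. We first derive the two theorems from it, and prove it at the end of the section.

**Lemma 3** *There is an absolute constant $C$ such that, for all $m$ and all $\varepsilon\in(0,1]$, some real antisymmetric polynomial $f$ of degree at most $C\sqrt m\log(2/\varepsilon)$ satisfies*
$$|f(a,b)-y(a,b)|\le\varepsilon\,\theta(a,b)\qquad\text{for all }a,b\in\{1,\dots,m\}.$$

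**Theorem 2** *There is an $O(\sqrt m)$-wise model whose MLE extends Kemeny and respects necessary winners. Moreover, every ranking that it selects on $P$ is a Kemeny winner of some completion of $NP$, for some $N\ge1$.*

**Proof:** Take $f$ from Lemma 3 with $\varepsilon=1$, and let $s(W,\sigma)=\langle x_W^f,\sigma\rangle$. This function is weakly neutral and $O(\sqrt m)$-wise, and its scoring rule extends Kemeny. The rule is the MLE of the model (2).

Let $\sigma$ be selected on $P$. Form a random completion $P'$ by sorting each vote by random heights, *breaking ties according to $\sigma$*. Let $V$ be the resulting completion of a vote $W$, and let $u\succ_\sigma v$. If $(u,v)$ is incomparable in $W$ and has type $(a,b)$, then
$$\mathbb E\,\chi_V(u,v)=y(a,b)+\theta(a,b)\ge f(a,b)=x_W^f(u,v).$$
If the pair is comparable, then $\chi_V(u,v)=x^f_W(u,v)$. So by (1), for every ranking $\tau$,
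$$\mathbb E\big[\langle D_{P'},\sigma\rangle-\langle D_{P'},\tau\rangle\big]\ge s(P,\sigma)-s(P,\tau)\ge0.\tag{4}$$
If some $\tau\ne\sigma$ were the necessary winner, the left side would be negative. Hence the rule respects necessary winners.

For the last assertion, consider the distributions on completions of $P$ for which the left side of (4) is nonnegative for all $\tau$. They form a nonempty rational polytope. A rational point of this polytope, with common denominator $N$, describes a completion of $NP$ on which $\sigma$ is a Kemeny winner. □

Combining Theorems 1 and 2 gives our main result.

**Corollary 1** *Let $d(m)$ be the least $d\ge2$ for which the MLE of some $d$-wise model extends Kemeny and respects necessary winners on all profiles over $m$ alternatives. Then*
$$\sqrt{(m-2)/10}<d(m)=O(\sqrt m).$$

At the cost of a logarithmic factor, the construction applies to the whole class of rules in [14]. A *pairwise scoring rule* gives the outcome $o$ a score $s(u\succ v,o)$ for each comparison $u\succ v$ in each vote. By Theorem 1 of [14], the MLEs of weakly neutral pairwise-independent models are exactly the pairwise scoring rules with weakly neutral scores.

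**Theorem 3** *Let $r$ be the restriction to linear orders of a pairwise scoring rule, with any finite outcome space. Then $r$ extends to an $O(\sqrt m\log m)$-wise scoring rule that respects necessary winners, where the implied constant is absolute. If the pairwise scores are weakly neutral, this extension is the MLE of an $O(\sqrt m\log m)$-wise model.*

**Proof:** Take $f$ from Lemma 3 with $\varepsilon=m^{-3}$. We claim that $x_W^f$ lies in the convex hull $H(W)$ of the vectors $\chi_V$, where $V$ ranges over the completions of $W$. This is clear if $W$ is linear, so suppose that $W$ has $J\ge1$ unordered incomparable pairs.

Sort by random heights, breaking ties uniformly at random, and let $\bar x\in H(W)$ be the mean of $\chi_V$. For an incomparable pair $(u,v)$ of type $(a,b)$, we have $\bar x(u,v)=y(a,b)$. With probability at least $2\theta(a,b)/m$, the alternatives $u,v$ are tied and end up adjacent. Given this event, their two orders are equally likely. Forcing either order on this event affects no other pair. So we can move the $\{u,v\}$ coordinate of $\bar x$ alone, by up to $2\theta(a,b)/m$ in either direction, without leaving $H(W)$.

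In particular, we can move it by $J\,(f(a,b)-y(a,b))$, because $J\le m^2$. The average of the $J$ points obtained in this way is $x_W^f$. This proves the claim.

Now define
$$\bar s(W,o)=\sum_{u\ne v}s(u\succ v,o)\,\frac{1+x_W^f(u,v)}2 .$$
This function is $O(\sqrt m\log m)$-wise and agrees with the original score on linear orders. By the claim, the score vector $\bar s(P,\cdot)$ is a convex combination of the score vectors of completions of $P$. A necessary winner is therefore its unique maximizer. If $s$ is weakly neutral, so is $\bar s$, and (2) gives the model. □

### The Polynomial Approximation

It remains to prove Lemma 3. We will write $y$ as an integral of products of exponentials. We first approximate a single exponential, by interpolating at the zeros of a Jackson-type kernel.

We use Hermite's remainder formula [2]. Let $g$ be entire, let $Q$ be a polynomial, and let $p$ be the polynomial of degree less than $\deg Q$ that interpolates $g$ at the zeros of $Q$, with multiplicity. Then
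$$g(a)-p(a)=\frac1{2\pi i}\oint_\Gamma\frac{Q(a)\,g(\lambda)}{Q(\lambda)(\lambda-a)}\,d\lambda\tag{5}$$
for any positively oriented simple closed contour $\Gamma$ that encloses $a$ and the zeros of $Q$.

**Claim 1** *Fix $\beta\in(0,\pi/2)$ and $z_0\ge1$. For all $m$, all $\varepsilon\in(0,1]$, and all complex $z$ with $0<|z|\le z_0$ and $|\arg z|\le\beta$, there is a complex polynomial $p_z$ with*
$$|e^{-za}-p_z(a)|\le\varepsilon|z|^6a^{-6}\qquad(1\le a\le m).$$
*It depends continuously on $z$, and its degree is $O(\sqrt m\log(2/\varepsilon))$, with a constant depending only on $\beta$ and $z_0$.*

**Proof:** Let $n=\lceil2\sqrt{z_0m}\rceil$, let $T_n$ be the Chebyshev polynomial of degree $n$, and let $R(\lambda)=(1-T_n(1-2\lambda/m))/2$. Then
$$R(m\sin^2\psi)=\sin^2(n\psi)\qquad\text{for all complex }\psi.$$
So $R(0)=0$, all zeros of $R$ lie in $[0,m]$, and $0\le R\le1$ on $[0,m]$. For an integer $\ell\ge12$, let $Q(\lambda)=R(\lambda)^\ell/\lambda^6$, which is a polynomial. Let $p_z$ interpolate $e^{-z\lambda}$ at the zeros of $Q$. Then $\deg p_z<n\ell$, and $p_z$ is continuous in $z$ because $Q$ does not depend on $z$.

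Define $\eta>0$ by $\sinh\eta=(|z|m)^{-1/2}$. Let $\Gamma$ be the curve $\lambda=m\sin^2\psi$, where $\psi=t+i\eta$ and $-\pi/2\le t\le\pi/2$. This is an ellipse with foci $0$ and $m$. Write $a=m\sin^2\psi_0$ with $\psi_0$ real. We use the general bound $|\sin w|\ge\sinh|\operatorname{Im}w|$, together with $\sinh(n\eta)\ge n\sinh\eta$. On $\Gamma$, these give
$$|R(\lambda)|\ge\frac{n^2}{|z|m}\ge\frac{4z_0}{|z|},\qquad|\lambda-a|=m\,|\sin(\psi-\psi_0)\sin(\psi+\psi_0)|\ge\frac1{|z|}.$$
Since $|Q(a)|\le a^{-6}$, formula (5) yields
$$|e^{-za}-p_z(a)|\le a^{-6}\Big(\frac{|z|}{4z_0}\Big)^{\ell}|z|\oint_\Gamma|\lambda|^6\,|e^{-z\lambda}|\,|d\lambda|.\tag{6}$$

To bound the integral, put $\zeta=\zeta_1+i\zeta_2=\sqrt{|z|m}\,\sin\psi$, so that $\lambda=\zeta^2/|z|$. The real part $\zeta_1$ is increasing in $t$. The imaginary part is $\zeta_2=\cos t\in[0,1]$, which has total variation $2$. With $\alpha=\arg z$,
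$$\operatorname{Re}(z\lambda)=(\zeta_1^2-\zeta_2^2)\cos\alpha-2\zeta_1\zeta_2\sin\alpha\ge\zeta_1^2\cos\beta-2|\zeta_1|-1.$$
Let $\Phi(x)=(1+|x|)^{13}\exp(1+2|x|-x^2\cos\beta)$. The integral in (6) is at most
$$2|z|^{-7}\int\Phi(\zeta_1)\,(|d\zeta_1|+|d\zeta_2|)\le2|z|^{-7}\Big(\int_{\mathbb R}\Phi+2\max\Phi\Big)=C_\beta|z|^{-7},$$
where $C_\beta$ depends only on $\beta$. Also $(|z|/z_0)^\ell\le(|z|/z_0)^{12}\le|z|^{12}$. So the right side of (6) is at most $C_\beta4^{-\ell}|z|^6a^{-6}$. Choosing the least $\ell\ge12$ with $C_\beta4^{-\ell}\le\varepsilon$ proves the claim. □

**Proof of Lemma 3:** The characteristic function of a weight is
$$\varphi(\omega)=1-\sqrt{1-e^{i\omega}}=1-\sqrt{2\sin(\omega/2)}\;e^{i(\omega-\pi)/4}\qquad(0\le\omega\le\pi).$$
It never vanishes, so $\varphi(\omega)=e^{-z(\omega)}$ for a continuous function $z$ with $z(0)=0$. A weight takes both values $1$ and $2$ with positive probability, so $|\varphi|<1$ and $\operatorname{Re}z>0$ on $(0,\pi]$. As $\omega\to0$, we have $z(\omega)\sim e^{-i\pi/4}\sqrt\omega$. By compactness, there are absolute constants $\beta<\pi/2$ and $z_0\ge1$ with $|\arg z|\le\beta$ and $|z|\le z_0$ on $(0,\pi]$. Moreover,
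$$\int_0^\pi|z(\omega)|\cot(\omega/2)\,d\omega<\infty.\tag{7}$$

For every integer $j\ge1$, we have $\sin(j\omega)\cot(\omega/2)=1+2\sum_{q=1}^{j-1}\cos(q\omega)+\cos(j\omega)$. It follows that $\mathrm{sign}(j)=\frac1\pi\int_0^\pi\sin(j\omega)\cot(\omega/2)\,d\omega$ for every integer $j$. Substituting $j=S_a-S_b'$ and taking expectations gives
$$y(a,b)=\frac1\pi\int_0^\pi\operatorname{Im}\big(e^{-za}\,\overline{e^{-zb}}\big)\cot(\omega/2)\,d\omega.\tag{8}$$
Fubini's theorem applies because $|\sin x|\le|x|^{1/4}$ for real $x$ and $\mathbb E\,\xi^{1/4}<\infty$.

Apply Claim 1 with an error parameter $\varepsilon'\le1$ to be chosen. Below, $C_1,\dots,C_4$ are absolute constants. For $1\le a\le m$,
$$|e^{-za}|\le e^{-a|z|\cos\beta}\le C_1(a|z|)^{-5}.$$
Since $|z|^6a^{-6}\le z_0^{11}(a|z|)^{-5}$, we also have $|p_z(a)|\le C_2(a|z|)^{-5}$. Therefore, for $1\le a,b\le m$,
$$\begin{aligned}\big|e^{-za}\,\overline{e^{-zb}}-p_z(a)\overline{p_z(b)}\big|&\le|e^{-za}-p_z(a)|\,|e^{-zb}|+|p_z(a)|\,|e^{-zb}-p_z(b)|\\&\le C_3\,\varepsilon'\,|z|\,(ab)^{-5}.\end{aligned}\tag{9}$$

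On the grid $\{1,\dots,m\}^2$, define
$$f(a,b)=\frac1\pi\int_0^\pi\operatorname{Im}\big(p_z(a)\overline{p_z(b)}\big)\cot(\omega/2)\,d\omega.$$
By (7), (8), and (9), this integral converges absolutely, and $|f(a,b)-y(a,b)|\le C_4\varepsilon'(ab)^{-5}$. We may assume $C_4\ge1$. Taking $\varepsilon'=2^{-12}\varepsilon/C_4$, Lemma 2 gives $|f-y|\le\varepsilon\theta$ on the grid.

For each $\omega$, the integrand is a real antisymmetric polynomial in $(a,b)$. Its degree is at most twice the bound in Claim 1, which is $O(\sqrt m\log(2/\varepsilon))$ uniformly in $\omega$. The restrictions of these polynomials to the grid lie in a fixed finite-dimensional vector space, which is closed under integration. So $f$ agrees on the grid with a real antisymmetric polynomial obeying the same degree bound. □

## 6 Future Work

Theorem 1 shows that Theorem 3 is optimal up to a factor of $\log m$. We do not know whether some pairwise scoring rule needs asymptotically larger factors than Kemeny does. The profiles in our lower bound have a number of voters at least exponential in $d$, so the answer for small electorates also remains open. Finally, Theorem 2 guarantees that each selected ranking wins in some completion of a replicated profile. How large must $d$ be if each selected ranking has to win in some completion of the original profile?
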